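# The exact price of the dependence assumptions for the wavelet hard thresholding estimator under α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau (2013) proved that, in a general class of models, the wavelet hard thresholding estimator keeps its i.i.d. rate under two dependence assumptions: exponential α-mixing, and a covariance bound usually derived from bounded joint densities. We determine the worst-case mean integrated squared error (MISE) of this estimator when either assumption is weakened. Without the covariance bound, the MISE is $\exp(-(c+o(1))\sqrt{\ln n})$ however smooth the target is. We compute $c$, find the weakest admissible covariance bound, and give the sharp threshold that restores a polynomial rate. With bounded joint densities, polynomial mixing is enough and we find the critical exponent. It is $2s+1$ for a density of smoothness $s$, and it is less than $4$ for density deconvolution and for a GARCH-type model.

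**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 60F10, 60G10.

**Keywords and phrases:** α-mixing dependence, Wavelets, Hard thresholding, Besov balls, Moderate deviations.

## 1. Introduction

We consider the estimation of a function $f$ from observations $V_1,\dots,V_n$ of a strictly stationary α-mixing process. In the spirit of Donoho et al. (1996) and Kerkyacharian and Picard (2000), Chesneau (2013) studied a hard thresholding estimator with thresholds $\kappa2^{\rho j}\sqrt{\ln n/n}$, where $\rho$ measures the ill-posedness of the model. He obtained the rate $(\ln n/n)^{2s/(2s+2\rho+1)}$ over Besov balls. Two of his assumptions concern dependence. The first is $\alpha_m\le\gamma e^{-\theta m}$. The second, his (H2)-(iii), bounds the covariances between the terms of an empirical wavelet coefficient. We ask what happens to the estimator when one of them is weakened.

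Results on other procedures suggest that the second assumption is only technical. The integrated variance of linear density estimators has its i.i.d. order as soon as $\sum\alpha_m<\infty$; see Rio (2017, Chapter 1). Under β-mixing, adaptive methods can be found in, e.g., Tribouley and Viennet (1998), Comte et al. (2008) and Lerasle (2011). Under $\alpha_m=O(m^{-a})$, Comte and Merlevède (2002) use model selection with $a>6$ and a condition on the joint densities. Ammous et al. (2023) threshold the empirical characteristic function, with $a>5$ in dimension one and no such condition.

For term-by-term wavelet thresholding, the closest work besides Chesneau (2013) is Gannaz and Wintenberger (2010). They obtain the i.i.d. rates under covariance bounds with stretched exponential decay, and show a failure for some dynamical systems with slowly decreasing covariances. The effect of heavy-tailed regression errors on thresholds is studied by Averkamp and Houdré (2005) and Neumann and Leucht (2025). To our knowledge, the worst-case risk of wavelet thresholding over a mixing class has not been determined in a case where it differs from the i.i.d. risk.

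We determine it for both assumptions. For the estimation of a density, the answers are as follows.

- Under exponential mixing alone, for every $\kappa>0$, the worst-case MISE is
$$\exp\Big(-(\kappa+o(1))\sqrt{2\theta\ln n/\|f\|_\infty}\Big).$$
This is slower than every power of $n$. It is attained by one process whose joint densities are unbounded near a single point only.
- With bounded joint densities and $\alpha_m\le\gamma m^{-a}$, $a>1$, the i.i.d. rate holds in the worst case if and only if $a\ge2s+1$.

The first phenomenon has a simple cause. Exponential mixing allows a fraction $e^{-y}$ of the empirical coefficients to have their variance multiplied by about $y/\theta$, and no more. This changes the total variance only by a constant factor. But it turns the Gaussian tail of the noise, averaged over positions, into an exponential tail.

Section 2 fixes the wavelet notation, and Section 3 contains the general results. They are applied to two inverse problems in Section 4. Section 5 gives the proofs.

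## 2. Wavelets and Besov balls

### 2.1. Wavelet basis

Let $\phi$ and $\psi$ be Daubechies functions of class $\mathcal C^R$, supported in $[-k_0,k_0]$, where $\psi$ has at least $R$ vanishing moments (see Daubechies (1992)). For $\omega\in\{\phi,\psi\}$, set $\omega_{j,k}(x)=2^{j/2}\omega(2^jx-k)$. Let $\Lambda_j=\{-k_0,\dots,2^j+k_0\}$, and let $N_j\asymp2^j$ be its cardinality. Any $f\in\mathbb L^2(\mathbb R)$ supported in $[0,1]$ has, for each $j_0\ge0$, the orthonormal expansion
$$f=\sum_{k\in\Lambda_{j_0}}c_{j_0,k}\phi_{j_0,k}+\sum_{j\ge j_0}\sum_{k\in\Lambda_j}d_{j,k}\psi_{j,k},\qquad c_{j,k}=\int f\phi_{j,k},\quad d_{j,k}=\int f\psi_{j,k}.$$
We work on the line to avoid boundary corrections.

### 2.2. Besov balls

For $0<s<R$ and $p,r\ge1$, we write $f\in B^s_{p,r}(M)$ when
$$\Big(\sum_k|c_{0,k}|^p\Big)^{1/p}+\Big(\sum_{j\ge0}\Big(2^{j(s+1/2-1/p)}\Big(\sum_k|d_{j,k}|^p\Big)^{1/p}\Big)^r\Big)^{1/r}\le M,$$
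with suprema in place of sums for infinite indices.

## 3. Statistical framework, estimator and results

### 3.1. Statistical framework

Let $(V_i)_{i\in\mathbb Z}$ be a real strictly stationary process with marginal law $\mu$, and let
$$\alpha_m=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(V_i,i\le0),\ B\in\sigma(V_i,i\ge m)\}.$$
The unknown $f$ is supported in $[0,1]$. It is linked to $\mu$ through a known real function $q$ and a known $\rho\ge0$. For $\omega\in\{\phi,\psi\}$, $j\ge0$ and $k\in\Lambda_j$, we assume the following.

**(A1)** $\mathbb E(q(\omega_{j,k},V_1))=\int f\omega_{j,k}$.

**(A2)** $\mu$ has a bounded density $u$, and $|q(\omega_{j,k},x)|\le C2^{\rho j}2^{j/2}(1+|2^jx-k|)^{-2}$.

**(A3)** There is a continuous function $w$ on $\mathbb R$, with $\sigma^2:=\max_{[0,1]}w>0$, such that
$$\lim_{j\to\infty}\max_{k\in\Lambda_j}\big|2^{-2\rho j}\mathbb V(q(\psi_{j,k},V_1))-w(k2^{-j})\big|=0.$$

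These assumptions involve the marginal law only. (A1) is (H1) of Chesneau (2013), and (A2) is a localized form of his (H2)-(i)-(ii). (A3) serves for lower bounds and exact constants. If $V_1$ has a continuous density $f$, all three hold with $q(\omega,x)=\omega(x)$, $\rho=0$ and $w=f$.

Fix $\gamma,\theta>0$ and $D\ge10\|u\|_\infty^2$. Let $j_0$ and $j_1$ be the largest integers such that
$$2^{j_0}\le\ln n,\qquad 2^{j_1}\le\big(n/(\ln n)^3\big)^{1/(2\rho+1)}.$$
We use two classes of strictly stationary processes with marginal law $\mu$.

- For $\varepsilon\in(0,\infty]$, the class $\mathcal E_n(\varepsilon)$ is defined by $\alpha_m\le\gamma e^{-\theta m}$ and
$$\operatorname{Cov}\big(q(\psi_{j,k},V_0),q(\psi_{j,k},V_m)\big)\le\varepsilon2^{2\rho j}\qquad(m\ge1,\ j_0\le j\le j_1,\ k\in\Lambda_j).$$
Thus $\mathcal E:=\mathcal E_n(\infty)$ imposes exponential mixing alone.
- For $a>1$, the class $\mathcal P(a)$ is defined by $\alpha_m\le\gamma m^{-a}$ and by the condition that $(V_0,V_m)$ has a density bounded by $D$, for all $m\ge1$.

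### 3.2. Estimator

Let $\hat c_{j,k}=n^{-1}\sum_{i=1}^nq(\phi_{j,k},V_i)$ and $\hat d_{j,k}=n^{-1}\sum_{i=1}^nq(\psi_{j,k},V_i)$. We study
$$\hat f=\sum_{k\in\Lambda_{j_0}}\hat c_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\lambda_j\}}\psi_{j,k},\qquad\lambda_j=\frac{2^{\rho j}t_n}{\sqrt n}.$$
The estimator of Chesneau (2013) corresponds to $t_n=\kappa\sqrt{\ln n}$. For a class $\mathcal C$ of processes, set
$$\mathcal R_n(\mathcal C)=\sup_{\mathcal C}\mathbb E\big(\|\hat f-f\|_2^2\big).$$
Only the dependence structure varies in this supremum; $f$ and $\mu$ are fixed.

### 3.3. Results

In this subsection, (A1)-(A3) hold and $f\in B^s_{p,r}(M)$, with either $p\ge2$, or $p\in[1,2)$ and $s>(2\rho+1)/p$. We set
$$\beta=\frac{2s}{2s+2\rho+1},\qquad\bar\varepsilon_n=\min(\varepsilon_n,\sigma^2).$$

Theorem 3.1 gives the price of weakening the covariance bound.

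**Theorem 3.1.** *Let $t_n=\kappa\sqrt{\ln n}$.*

*(a) If $\varepsilon_n\ln n$ is bounded and $\kappa$ is large enough, then $\mathcal R_n(\mathcal E_n(\varepsilon_n))\le C(\ln n/n)^\beta$.*

*(b) If $\varepsilon_n\ln n\to\infty$, then, for every $\kappa>0$,*
$$\mathcal R_n(\mathcal E_n(\varepsilon_n))=\exp\Big(-(\kappa+o(1))\sqrt{2\theta\ln n/\bar\varepsilon_n}\Big).$$

*(c) There is one process in $\mathcal E$ such that, for every $\kappa>0$,*
$$\mathbb E\big(\|\hat f-f\|_2^2\big)=\exp\Big(-(\kappa+o(1))\sqrt{2\theta\ln n/\sigma^2}\Big).$$
*Its pairs $(V_0,V_m)$ have densities which are bounded, uniformly in $m\geq1$, outside any neighbourhood of a single point.*

Part (a) is essentially what the proof in Chesneau (2013) gives, because his (H2)-(iii) implies $\varepsilon_n=O(1/\ln n)$. Part (b) also holds along subsequences. Hence $\varepsilon_n=O(1/\ln n)$ is necessary for the i.i.d. rate, and even for any polynomial rate.

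Theorem 3.2 shows how much can be recovered by changing the threshold. For $T,Y>0$, put
$$I(T,Y)=\min_{0<y\le Y}\Big(y+\frac{T^2}{y}\Big)=\begin{cases}2T,&T\le Y,\\ Y+T^2/Y,&T>Y.\end{cases}$$
Let $y_\rho=1/(2\rho+1)$, and let $\kappa_*$ solve $I(\kappa_*,y_\rho)=\beta$. That is, $\kappa_*=\beta/2$ if $\beta\le2y_\rho$, and $\kappa_*=\sqrt{y_\rho(\beta-y_\rho)}$ otherwise.

**Theorem 3.2.** *Suppose that $\varepsilon_n\ln n\to\infty$.*

*(a) Let $t_n=\kappa\sqrt{2\bar\varepsilon_n/\theta}\,\ln n$. If $\kappa>\kappa_*$, then*
$$\mathcal R_n(\mathcal E_n(\varepsilon_n))\le C\big(\bar\varepsilon_n(\ln n)^2/n\big)^\beta.$$
*If $0<\kappa<\kappa_*$, then $\mathcal R_n(\mathcal E_n(\varepsilon_n))=n^{-I(\kappa,y_\rho)+o(1)}$, which is polynomially slower.*

*(b) Replace $t_n$ by any deterministic $t_{j,n}\in[0,\infty]$. Suppose that $\mathcal R_n(\mathcal E_n(\varepsilon_n))=O(n^{-\beta'})$ at one function $f$, for some $\beta'>\beta$. Then, for $M$ and $n$ large enough, there are densities $f_n\in B^s_{p,r}(M)$, supported in $[1/4,3/4]$, such that for every value of the sample*
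$$\|\hat f-f_n\|_2^2\ge c\big(\bar\varepsilon_n(\ln n)^2/n\big)^\beta.$$

For density estimation under exponential mixing alone, the universal threshold $\sigma\sqrt{2\ln n/n}$ must therefore be replaced by $\sigma\ln n/\sqrt{2\theta n}$. No smaller constant works for every smoothness. By (b), deterministic thresholds cannot adapt to two smoothness values with a smaller logarithmic factor than $(\ln n)^{2\beta}$. Lowering $j_1$ does not help, since $t_{j,n}=\infty$ is allowed.

Theorem 3.3 gives the price of weakening the mixing rate. Set
$$\chi=\begin{cases}\max(\min(\rho,1),1/a),&1<a<2,\\ \max(\rho,1/a),&a\ge2,\end{cases}\qquad\zeta=\frac{(a-1)\chi}{2\rho+1}.$$

**Theorem 3.3.** *Let $t_n=\kappa\sqrt{\ln n}$ with $\kappa$ large enough. Then, for $n$ large enough,*
$$c\,n^{-\zeta}(\ln n)^{-3a}\le\mathcal R_n(\mathcal P(a))\le C\big((\ln n/n)^\beta+n^{-\zeta}\big).$$
*The lower bound holds for every $\kappa>0$, and the upper bound does not use (A3). In particular, $\mathcal R_n(\mathcal P(a))=O((\ln n/n)^\beta)$ if and only if $\zeta\ge\beta$.*

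For $\rho=0$ we have $\zeta=1-1/a$, and the condition becomes $a\ge2s+1$. For $\rho>1$, the exponent $\zeta$ jumps at $a=2$.

## 4. Applications

We take the two models of Chesneau (2013). In both, $(X_i)$ and $(\xi_i)$ are strictly stationary, and $X_i$ is independent of $\xi_i$ for each $i$. The density $f$ of $X_1$ is as in Subsection 3.3, and the density $g$ of $\xi_1$ is known. We will have $\rho=\delta\ge1$, and we take $R>\delta+1$. The condition $\zeta\ge\beta$ then reads $a\ge a_*$, where
$$a_*=\min\Big\{1+(2\delta+1)\beta,\ \max\big(2,\,1+(2+1/\delta)\beta\big)\Big\}<3+\frac1\delta\le4.$$

### 4.1. Density deconvolution

Let $V_i=X_i+\xi_i$ and $\mathcal F(g)(y)=\int g(x)e^{-\mathrm ixy}dx$. We use the following assumptions.

**(G1)** For some $\delta>1$, $|\mathcal F(g)(y)|\ge c(1+|y|)^{-\delta}$ and $|\mathcal F(g)^{(l)}(y)|\le C(1+|y|)^{-\delta-l}$ for $l=0,1,2$.

**(G2)** $|y|^\delta|\mathcal F(g)(y)|\to c_g>0$ as $|y|\to\infty$, and $u=f*g$ is not identically zero on $[0,1]$.

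Both hold for Laplace noise, and for Gamma noise with shape $\delta>1$.

**Theorem 4.1.** *Let*
$$q(\omega,x)=\frac1{2\pi}\int\frac{\overline{\mathcal F(\omega)(y)}}{\mathcal F(g)(y)}e^{-\mathrm iyx}dy.$$
*Under (G1)-(G2), Theorems 3.1-3.3 hold with $\rho=\delta$ and*
$$\sigma^2=\frac{\max_{[0,1]}u}{2\pi c_g^2}\int|y|^{2\delta}|\mathcal F(\psi)(y)|^2dy.$$
*In particular, for $t_n=\kappa\sqrt{\ln n}$ with $\kappa$ large, the rate $(\ln n/n)^\beta$ holds over $\mathcal P(a)$ if and only if $a\ge a_*$. Sufficiency does not need (G2).*

Thus exponential mixing can be replaced by $\alpha_m=O(m^{-3-1/\delta})$ in Chesneau (2013, Theorem 4.1), for every $s$. That smoother noise tolerates slower mixing was observed, for a sufficient condition, by Comte et al. (2008). They used model selection, with a β-mixing signal and i.i.d. noise.

### 4.2. GARCH-type model

Let $V_i=X_i\xi_i$, under the following assumption.

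**(J)** $\xi_1$ is distributed as a product of $\delta\ge1$ independent uniform variables on $[0,1]$, and $u$ is bounded.

**Theorem 4.2.** *Let $q(\omega,\cdot)=\mathcal T^\delta\omega$, where $(\mathcal T\omega)(x)=(x\omega(x))'$. Under (J), Theorems 3.1-3.3 hold with $\rho=\delta$ and*
$$\sigma^2=\|\psi^{(\delta)}\|_2^2\max_{x\in[0,1]}x^{2\delta}u(x).$$
*In particular, for $t_n=\kappa\sqrt{\ln n}$ with $\kappa$ large, the rate $(\ln n/n)^\beta$ holds over $\mathcal P(a)$ if and only if $a\ge a_*$.*

**Remark 4.1.** Every stationary process with marginal density $u$ occurs in these models. Indeed, given $(V_i)$, draw the pairs $(X_i,\xi_i)$ independently, each from the conditional law of signal and noise given the observed value $V_i$. This uses the fact that, as in Chesneau (2013), signal and noise need only be independent at each date. Our lower bounds are not claimed for the smaller model with i.i.d. noise independent of the whole signal.

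## Conclusion

The two dependence assumptions play different roles. The covariance bound cannot be weakened beyond the order $1/\ln n$ without losing every polynomial rate. Exponential mixing can be replaced by polynomial mixing, down to an explicit critical exponent. These statements describe hard thresholding with deterministic thresholds; they are not minimax lower bounds over all estimators.

## 5. Proofs

The constants $c,C>0$ do not depend on $n$, $j$, $k$ or the process in the class, and $n$ is taken large enough. Four classical lemmas are stated at the end of the section. We write $\mu(h)=\int h\,d\mu$ and
$$h_{j,k}=2^{-\rho j}\big(q(\psi_{j,k},\cdot)-d_{j,k}\big),\qquad Z_{j,k}=\frac1{\sqrt n}\sum_{i=1}^nh_{j,k}(V_i)=\frac{\sqrt n}{2^{\rho j}}(\hat d_{j,k}-d_{j,k}).$$
The index $j$ is dropped when it is fixed. By (A1)-(A2), $2^{-\rho j}|d_{j,k}|\le C2^{-j/2}$. Hence $\mu(h_{j,k})=0$,
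$$\sup_x\sum_{k\in\Lambda_j}|h_{j,k}(x)|\le C2^{j/2},\qquad\mu(|h_{j,k}|)\le C2^{-j/2},\qquad\mu(h_{j,k}^2)\le C,\tag{5.1}$$
and, for $z\ge1$,
$$\int_{|2^jx-k|>z}h_{j,k}^2\,d\mu\le C(z^{-3}+2^{-j}).\tag{5.2}$$

### 5.1. Intermediary results

Proposition 5.1 is a standard reduction of the MISE to the tails of the $Z_{j,k}$.

**Proposition 5.1.** *Let $1\le t_n\le(\ln n)^2$ and $\eta\in(0,1/2]$. In both classes,*
$$\mathbb E\|\hat f-f\|_2^2\le C_\eta\Big(\frac{t_n^2}n\Big)^\beta+9\sum_{j=j_0}^{j_1}\frac{2^{2\rho j}}n\sum_k\mathbb E\big(Z_{j,k}^2\mathbf 1_{\{|Z_{j,k}|\ge(1-\eta)t_n\}}\big).\tag{5.3}$$
*Moreover, for any thresholds $t_{j,n}$ and any $j_0\le j\le j_1$,*
$$\mathbb E\|\hat f-f\|_2^2\ge\frac{2^{2\rho j}}n\sum_k\mathbb E\big((|Z_{j,k}|-t_{j,n})_+^2\big).\tag{5.4}$$

**Proof of Proposition 5.1.** Thresholding moves a coefficient by at most $\lambda_j$, which gives (5.4). For (5.3), we have
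$$\big(\hat d\,\mathbf 1_{\{|\hat d|\ge\lambda\}}-d\big)^2\le\eta^{-2}\min(d^2,\lambda^2)+9(\hat d-d)^2\mathbf 1_{\{|\hat d-d|\ge(1-\eta)\lambda\}}.$$
Indeed, if $|\hat d-d|<(1-\eta)\lambda$, a kept coefficient has $|d|\ge\eta\lambda$ and a discarded one has $|d|\le2\lambda$. Otherwise the error is at most $|\hat d-d|+\lambda\le3|\hat d-d|$.

Let $p'=\min(p,2)$, $s'=s+1/2-1/p'$ and $2^{j_*}\asymp(n/t_n^2)^{1/(2s+2\rho+1)}$. Then $\sum_k|d_{j,k}|^{p'}\le C2^{-js'p'}$ and $s'p'>\rho(2-p')$. Summing geometric series,
$$\sum_{j,k}\min(d_{j,k}^2,\lambda_j^2)\le\sum_{j\le j_*}N_j\lambda_j^2+C\sum_{j>j_*}\lambda_j^{2-p'}2^{-js'p'}\le C(t_n^2/n)^\beta.$$
The levels above $j_1$ contribute at most $C2^{-2j_1s'}=o(n^{-\beta})$, because $2s'/(2\rho+1)>\beta$. By Lemma 5.1 and $\sum\alpha_m<\infty$, the scaling coefficients contribute at most $C(\ln n)^{2\rho+2}/n$. □

Proposition 5.2 limits the number of coefficients that can have a heavy tail.

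**Proposition 5.2.** *Let $\eta\in(0,1)$ and $n\ge n_0(\eta)$. For any process in $\mathcal E_n(\varepsilon_n)$ and any $j_0\le j\le j_1$, there is an enumeration $k_1,\dots,k_{N_j}$ of $\Lambda_j$ such that, for all $l$ and all $x\ge1$,*
$$\mathbb P(|Z_{j,k_l}|\ge x)\le C_\eta\exp\Bigg(-\frac{(1-\eta)x^2}{2\big(\bar\varepsilon_n\theta^{-1}\ln(N_j/l)+C_\eta(1+x/\sqrt{\ln n})\big)}\Bigg)+n^{-5}.$$

**Proof of Proposition 5.2.** Fix an integer $K\ge4$. Set $m_0=\lceil8\theta^{-1}\ln n\rceil$, $\ell=(K-1)m_0$ and
$$v_k=\ell^{-1}\mathbb V\Big(\sum_{i=1}^\ell h_k(V_i)\Big).$$
Enumerate $\Lambda_j$ by decreasing $v_k$.

*Upper bound for $v_{k_l}$.* Put
$$\Gamma(m)=\Big(1-\frac{|m|}\ell\Big)_+\frac1l\sum_{k\in\{k_1,\dots,k_l\}}\operatorname{Cov}(h_k(V_0),h_k(V_m)),\qquad m\in\mathbb Z.$$
This sequence is positive definite, as a product of two such sequences. It satisfies $v_{k_l}\le\sum_m\Gamma(m)$ and $\Gamma(0)\le C$. For $m\ne0$, the covariance bound, the Cauchy-Schwarz inequality and (A3) give $\Gamma(m)\le(1+1/K)\bar\varepsilon_n$, since $j_0\to\infty$.

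By Lemma 5.1 and (5.1), $|\Gamma(m)|\le C(N_j/l)e^{-\theta|m|}$. Therefore
$$\sum_{|m|\ge L}|\Gamma(m)|\le C,\qquad\text{where }L=\lceil\theta^{-1}\ln(N_j/l)\rceil+1.$$

Summing the bounds on $\Gamma(m)$ over $|m|<L$ would lose a factor $2$. We avoid this by the periodization argument of Siegel (1935). Let $L'=\lceil L/K\rceil$, $P=L+L'$ and $F(m)=(L'-|m|)_+$. The Fourier transform of $F*\Gamma$ is nonnegative, and equals $L'^2\sum_m\Gamma(m)$ at zero. Poisson summation over $P\mathbb Z$ gives
$$\frac{L'^2}P\sum_m\Gamma(m)\le\sum_{i\in\mathbb Z}(F*\Gamma)(iP).$$
The term $i=0$ is at most $CL'+L'^2(1+1/K)\bar\varepsilon_n$. The other terms only involve $\Gamma(m)$ with $|m|\ge L$, and $\sum_iF(iP-m)\le L'$ because $P\ge L'$. Their sum is thus at most $CL'$. Consequently,
$$v_{k_l}\le(1+1/K)^2\,\bar\varepsilon_n\theta^{-1}\ln(N_j/l)+C_K.\tag{5.5}$$

*Upper bound for the tail.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $m_0$, the last one possibly shorter. For $e=1,\dots,K$, let $S_e$ be the sum of the $h_k(V_i)$ over the blocks whose number is not $e$ modulo $K$. Then $\sum_eS_e=(K-1)\sqrt nZ_k$. So $|Z_k|\ge x$ implies $|S_e|\ge(1-1/K)x\sqrt n$ for some $e$.

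Apart from at most $2\ell$ end terms, $S_e$ is a sum of at most $n/\ell$ centered variables $U_b$ of variance $\ell v_k$, separated by gaps of length $m_0$. Since $2^j\le n/(\ln n)^3$,
$$|U_b|\le C\ell2^{j/2}\le C_K\sqrt{n/\ln n}.$$
For the same reason, the end terms contribute at most $x\sqrt n/K$.

Let $U_b^*$ be the independent variables of Lemma 5.2. As $\alpha_{m_0}\le\gamma n^{-8}$, the Markov inequality gives $\mathbb P(\sum_b|U_b-U_b^*|\ge x\sqrt n/K)\le C_Kn^{-7}$. Applying Lemma 5.3 to $\sum_bU_b^*$, we obtain
$$\mathbb P(|Z_k|\ge x)\le2K\exp\Big(-\frac{(1-3/K)^2x^2}{2(v_k+C_Kx/\sqrt{\ln n})}\Big)+n^{-5}.$$
We conclude by (5.5), with $K$ large in terms of $\eta$. □

We have $|Z_{j,k}|\le Cn$. Hence Proposition 5.2, used at the point $(\ln n)^2$, shows that in $\mathcal E_n(\varepsilon_n)$, for all $x>0$,
$$\mathbb E\big(Z_{j,k}^2\mathbf 1_{\{|Z_{j,k}|\ge x\}}\big)\le(\ln n)^4\,\mathbb P(|Z_{j,k}|\ge x)+Cn^{-3}.\tag{5.6}$$

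All our unfavourable processes come from one construction. Processes that stay for a long time in rare states are classical in mixing theory; see Doukhan et al. (1994). The following version preserves a prescribed marginal law.

Let $(L_i,\nu_i)_{i\in\mathbb Z}$ be i.i.d. marks. Here $L_i$ is a nonnegative integer, and $\nu_i$ is a probability measure on $\mathbb R$ taking countably many values. Suppose that
$$\mathbb E(L_0)\le1/2,\qquad\bar\nu:=\mathbb E(L_0\nu_0)\le\tau\mu\quad\text{for some }\tau\le1.\tag{5.7}$$
The *burst* $i$ is the set of dates $\{i,\dots,i+L_i-1\}$, which is empty if $L_i=0$. Almost surely, each date lies in finitely many bursts. Its *owner*, if any, is the longest of them, and the earliest in case of a tie.

Let $\mu_1$ be the expectation of the measure attached to the owner of date $0$, counted as zero when there is no owner. Then $\mu_1\le\bar\nu\le\mu$, so
$$\mu_0=\frac{\mu-\mu_1}{1-\mu_1(\mathbb R)}$$
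is a probability measure with $\mu_0\le2\mu$. Given the marks, draw the observations independently. At each date, use the measure of its owner, or $\mu_0$ if it has none.

A burst is *intact* if it lies in $\{1,\dots,n\}$ and meets no other burst of the same or greater length. It then owns all its dates.

**Proposition 5.3.** *This process is strictly stationary with marginal law $\mu$. Moreover, for $m\ge1$:*

*(a) $\alpha_m\le\mathbb E((L_0-m)_+)$.*

*(b) The law of $(V_0,V_m)$ is at most $\mathbb E(L_0\,\nu_0\otimes\nu_0)+9\mu\otimes\mu$.*

*(c) If $h$ is bounded and $\mu(h)=0$, then $\operatorname{Cov}(h(V_0),h(V_m))\le\tau\mu(h^2)+9\tau^2\mu(|h|)^2$.*

*(d) Given that burst $i$ has length $L\geq1$ and lies in $\{1,\dots,n\}$, it fails to be intact with probability at most $2\mathbb E(L_0\mathbf 1_{\{L_0\ge L\}})$.*

**Proof of Proposition 5.3.** Stationarity and the marginal law follow from the construction.

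(a) Generate the observations by quantile transforms of i.i.d. uniform variables. A burst $i\le0$ reaches date $m$ with total probability at most $\sum_{i\le0}\mathbb P(L_0>m-i)=\mathbb E((L_0-m)_+)$. Outside this event, $(V_i)_{i\ge m}$ coincides with the sequence built from the bursts $i\ge1$ only. That sequence is independent of $(V_i)_{i\le0}$, which proves (a).

(b) The case where $0$ and $m$ have the same owner contributes at most $\mathbb E(L_0\,\nu_0\otimes\nu_0)$. Distinct owners contribute at most $\bar\nu\otimes\bar\nu$, by independence of distinct marks. The other cases contribute at most $\bar\nu\otimes\mu_0+\mu_0\otimes\bar\nu+\mu_0\otimes\mu_0$. Finally, $\bar\nu+\mu_0\le3\mu$.

(c) The same cases bound the covariance by $\mathbb E(L_0\nu_0(h)^2)+(\bar\nu(|h|)+|\mu_0(h)|)^2$. Now $\nu_0(h)^2\le\nu_0(h^2)$ and $|\mu_0(h)|\le2|\mu_1(h)|\le2\tau\mu(|h|)$.

(d) A burst of length $L'\ge L$ meets the given one for at most $2L'$ starting dates. □

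Proposition 5.4 identifies the worst averaged tail.

**Proposition 5.4.** *Suppose that $\varepsilon_n\ln n\to\infty$. Let $J=J_n$ and $x=x_n$ satisfy*
$$c\ln n\le J\le j_1,\qquad c\sqrt{\ln n}\le x\le C\sqrt{\bar\varepsilon_n}\ln n.$$
*Set $T=x\sqrt{\theta/(2\bar\varepsilon_n)}$ and $I_n=I(T,J\ln2)$.*

*(a) Uniformly over $\mathcal E_n(\varepsilon_n)$ and $j_0\le j\le J$,*
$$2^{-j}\sum_k\mathbb E\big(Z_{j,k}^2\mathbf 1_{\{|Z_{j,k}|\ge x\}}\big)\le e^{-(1+o(1))I_n}+Cn^{-3}.$$

*(b) Some process in $\mathcal E_n(\varepsilon_n)$ satisfies*
$$2^{-J}\sum_k\mathbb E\big((|Z_{J,k}|-x)_+^2\big)\ge e^{-(1+o(1))I_n}.$$
*If $\varepsilon_n\equiv\infty$, one process works for all such sequences $J$ and $x$, and its joint densities are as in Theorem 3.1(c).*

**Proof of Proposition 5.4.** Note that $c\sqrt{\ln n}\le T\le C\ln n$ and $I_n\ge2T$. So powers of $\ln n$ are $e^{o(I_n)}$.

(a) Fix $\eta$. Set $y_l=\ln(N_j/l)$ and $z=C_\eta\theta(1+x/\sqrt{\ln n})/\bar\varepsilon_n$. Then $z/T=O((\bar\varepsilon_n\ln n)^{-1/2})\to0$. Since $1/N_j=e^{-y_l}/l$, Proposition 5.2 gives
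$$\begin{aligned}\frac1{N_j}\sum_k\mathbb P(|Z_{j,k}|\ge x)&\le C_\eta\sum_{l=1}^{N_j}\frac1l\exp\Big(-y_l-\frac{(1-\eta)T^2}{y_l+z}\Big)+n^{-5}\\&\le C_\eta(\ln n)\exp\big(z-(1-\eta)I(T,\ln N_J+z)\big)+n^{-5}.\end{aligned}$$
As $\ln N_J+z\sim J\ln2$, we have $I(T,\ln N_J+z)\sim I_n$. Apply (5.6), then let $\eta\to0$.

(b) *The process.* Let $x_0\in[0,1]$ satisfy $w(x_0)=\sigma^2$. For a small $c_0>0$, choose disjoint intervals $\Delta_L\subset[0,1]$, $L\ge1$, of length $c_0e^{-\theta L}$ and converging to $x_0$.

Partition each $\Delta_L$ into finitely many intervals $Q$, and let $\bar h_{j,k}$ be the $\mu$-average of $h_{j,k}$ on each piece. By martingale convergence, we can take the partition so fine that
$$\int_{\Delta_L}\bar h_{j,k}^2\,d\mu\ge\int_{\Delta_L}h_{j,k}^2\,d\mu-\frac1L\qquad(j\le L^3,\ k\in\Lambda_j).\tag{5.8}$$

For each piece $Q$ of $\Delta_L$, let $(L_0,\nu_0)=(L,\mu(\cdot\mid Q))$ with probability $\tau\mu(Q)/L$. Let $L_0=0$ with the remaining probability. Then $\bar\nu\le\tau\mu$ and $\mathbb E(L_0\mathbf 1_{\{L_0\ge m\}})\le Cc_0e^{-\theta m}$. For $c_0$ small, (5.7) holds and $\alpha_m\le\gamma e^{-\theta m}$.

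If $\varepsilon_n\equiv\infty$, take $\tau=1$. Otherwise take $\tau=\bar\varepsilon_n/\sigma_n^2$, where
$$\sigma_n^2=\max\Big(\sigma^2,\ \sup_{j\ge j_0,\,k}\big(\mu(h_{j,k}^2)+9\mu(|h_{j,k}|)^2\big)\Big)\longrightarrow\sigma^2.$$
By Proposition 5.3(c), the process belongs to $\mathcal E_n(\varepsilon_n)$. In both cases $\tau\sigma^2\sim\bar\varepsilon_n$.

All but finitely many squares $Q\times Q$ lie in any given neighbourhood of $(x_0,x_0)$. Proposition 5.3(b) therefore gives the assertion on joint densities.

*The coefficients.* Let $y=\min(T,J\ln2)$, so that $I_n=y+T^2/y$. Let $L=\lfloor(y-\sqrt y)/\theta\rfloor$. Then
$$L\sim y/\theta,\qquad J\le L^3,\qquad 2^J|\Delta_L|\ge c_0e^{\sqrt y}\to\infty.$$
Let $S$ be the set of $k$ such that $k2^{-J}$ lies in the middle half of $\Delta_L$. Then $|S|\ge c2^Je^{-y}$ and $|S|\to\infty$.

By (A3) and (5.2), $\int_{\Delta_L}h_{J,k}^2\,d\mu\to\sigma^2$ uniformly in $k\in S$. Summing over $S$ and using $\sum_kh_{J,k}^2\le C2^J$, we get $2^J\mu(\Delta_L)\ge c|S|\to\infty$.

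*The deviation.* The number of bursts of length $L$ lying in $\{1,\dots,n\}$ is binomial, with mean
$$(1+o(1))\,n\tau\mu(\Delta_L)/L\ge c\ln n.$$
By Proposition 5.3(d), the expected number of those that are not intact is negligible compared with this mean. So, with probability at least $1/2$, at least $(1-o(1))n\tau\mu(\Delta_L)/L$ of them are intact.

Condition on lengths $(L_i)$ for which this happens, and fix $k\in S$. The sums of $h_{J,k}(V_i)$ over the intact bursts of length $L$ are i.i.d., and independent of the other observations. By (5.8), each has variance at least
$$L^2\Bigg(\frac{\int_{\Delta_L}\bar h_{J,k}^2\,d\mu}{\mu(\Delta_L)}-\frac{\mu(|h_{J,k}|)^2}{\mu(\Delta_L)^2}\Bigg)\ge(1-o(1))\frac{L^2\sigma^2}{\mu(\Delta_L)}.$$
Let $A$ be their centered total. Its variance is at least a deterministic $\Sigma_0^2\sim nL\bar\varepsilon_n$, and its summands are bounded by $B=CL2^{J/2}$. With $z=(x+1)\sqrt n/\Sigma_0$, we have
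$$\frac{z^2}2\sim\frac{T^2}y\to\infty,\qquad\frac{zB}{\Sigma_0}\le\frac{Cx}{\bar\varepsilon_n(\ln n)^{3/2}}\le\frac C{\sqrt{\bar\varepsilon_n\ln n}}\to0.$$
By Lemma 5.4, each of the events $\{\pm A\ge(x+1)\sqrt n\}$ has conditional probability at least $e^{-(1+o(1))T^2/y}$.

The remainder $\sqrt nZ_{J,k}-A$ is conditionally independent of $A$. Whatever its sign, one of the two events forces $|Z_{J,k}|\ge x+1$. Hence
$$\mathbb E\big((|Z_{J,k}|-x)_+^2\big)\ge\tfrac12e^{-(1+o(1))T^2/y},$$
uniformly in $k\in S$. Summing over $S$ proves (b). □

### 5.2. Proof of Theorem 3.1

We will use
$$\frac1n\sum_{j\le j_1}2^{(2\rho+1)j}\le C,\qquad\frac{2^{(2\rho+1)j_1}}n\ge\frac c{(\ln n)^3}.\tag{5.9}$$

(a) Here $\bar\varepsilon_n\ln N_j\le C$. Proposition 5.2 gives $\mathbb P(|Z_{j,k}|\ge t_n/2)\le Cn^{-c\kappa^2/(1+\kappa)}+n^{-5}$. For $\kappa$ large, we conclude by (5.6), (5.9) and (5.3) with $\eta=1/2$.

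(b) and (c) Let $T_n=t_n\sqrt{\theta/(2\bar\varepsilon_n)}$. Then $T_n=o(\ln n)$, so $I(T,j_1\ln2)=2T$ for all $T\le T_n$. Use (5.3) and Proposition 5.4(a) with $J=j_1$ and $x=(1-\eta)t_n$. This gives
$$\mathcal R_n(\mathcal E_n(\varepsilon_n))\le C_\eta(\ln n/n)^\beta+e^{-2(1-\eta+o(1))T_n}.$$
The first term is negligible, and $\eta$ is arbitrary.

Conversely, (5.4), (5.9) and Proposition 5.4(b), with $J=j_1$ and $x=t_n$, give the lower bound $e^{-(2+o(1))T_n}$. It is reached by a single process when $\varepsilon_n\equiv\infty$. Finally, $2T_n=\kappa\sqrt{2\theta\ln n/\bar\varepsilon_n}$. □

### 5.3. Proof of Theorem 3.2

(a) Now $T_n=\kappa\ln n$, and $j_1\ln2\sim y_\rho\ln n$. The same argument gives
$$n^{-I(\kappa,y_\rho)+o(1)}\le\mathcal R_n(\mathcal E_n(\varepsilon_n))\le C_\eta(t_n^2/n)^\beta+n^{-I((1-\eta)\kappa,y_\rho)+o(1)}.$$
Both assertions follow, because $I(\cdot,y_\rho)$ is continuous and increasing.

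(b) Choose $J$ with $2^{J(2s+2\rho+1)}\asymp n/(\bar\varepsilon_n(\ln n)^2)$. Take $\eta>0$ with $\eta<1/(2s+2\rho+1)$ and $\beta+2\eta<\beta'$. Put $x=\eta\sqrt{2\bar\varepsilon_n/\theta}\ln n$.

If $t_{J,n}\le x$, then (5.4) and Proposition 5.4(b) give $\mathcal R_n(\mathcal E_n(\varepsilon_n))\ge n^{-\beta-2\eta+o(1)}$. This contradicts the hypothesis for $n$ large. Hence $t_{J,n}>x$, and so $\lambda_J\ge2d$ with $d=c_12^{-J(s+1/2)}$, for some $c_1>0$.

Let $f_*$ be a $\mathcal C^\infty$ density supported in $[1/4,3/4]$, equal to a positive constant on $[1/3,2/3]$. Set $f_n=f_*+d\sum_k\psi_{J,k}$, where the sum is over the $\psi_{J,k}$ supported in $[1/3,2/3]$. The perturbation has integral zero and tends to zero uniformly. So $f_n$ is a density, and it lies in a fixed ball $B^s_{p,r}(M)$.

At each of these indices, the coefficient of $f_n$ is $d$. That of $\hat f$ is either zero or of modulus at least $2d$. Therefore $\|\hat f-f_n\|_2^2\ge c2^Jd^2\ge c2^{-2Js}$, which is the stated bound. □

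### 5.4. Proof of Theorem 3.3

*Upper bound.* Fix $j\le j_1$. Set $N=2^j$, $L=\lceil N^\chi\rceil\le n$ and $B=\sqrt{n/\ln n}$. Let $H=C\sqrt N$ be the first bound in (5.1), so that $B\ge2H$. By (A2) and the bound on the joint densities,
$$\mathbb E|h_k(V_0)h_k(V_m)|\le C/N,\qquad m\ge1.\tag{5.10}$$

Cut $\{1,\dots,n\}$ into blocks of length $L$, the last one possibly shorter. We treat odd and even blocks separately. For one parity, let $U_{b,k}$ be the sum of the $h_k(V_i)$ over its $b$-th block, and let $U_b=(U_{b,k})_k$. Write $\mathbb E_b$ for the expectation given $U_1,\dots,U_{b-1}$. We need three estimates.

First, let $Y_b$ be a vector-valued function of $U_b$ with $\|Y_b\|_1\le LH$. Then
$$\mathbb E\Big\|\sum_b(\mathbb E_bY_b-\mathbb EY_b)\Big\|_2^2\le CnNL^{1-a}.\tag{5.11}$$
Indeed, put $P_b=\mathbb E_bY_b-\mathbb EY_b$. For $b'\ge b$, Lemma 5.1 gives
$$|\mathbb E\langle P_b,P_{b'}\rangle|=\Big|\sum_k\operatorname{Cov}(P_{b,k},Y_{b',k})\Big|\le8L^2H^2\alpha_{(b'-b+1)L}.$$
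Summing over $b'$, and then over the at most $2n/L$ values of $b$, proves (5.11).

Second, by (5.10) and Lemma 5.1,
$$\sum_b\mathbb E(U_{b,k}^2)\le Cn\Big(1+\sum_{1\le m<L}\min(N^{-1},Nm^{-a})\Big)\le C_0n.\tag{5.12}$$
The last step holds because either $\chi\le1$ or $a\ge2$.

Third, write $U'_{b,k}=U_{b,k}\mathbf 1_{\{|U_{b,k}|\le B\}}$ and $U''_{b,k}=U_{b,k}-U'_{b,k}$. Then
$$\sum_{b,k}\mathbb E\big((U''_{b,k})^2\big)\le CnNL^{1-a}.\tag{5.13}$$
If $\chi\le\rho$, then $LH\le CN^{\rho+1/2}\le B$, and the left side is zero. Otherwise $\chi=1/a$. Let $W$ be the sum of the $|h_k(V_i)|$ over the block. When $|U_{b,k}|>B$ we have $W\ge2H$, so $\sum_ih_k(V_i)^2\le HW\le W^2/2$. It follows that
$$(U''_{b,k})^2\le2\sum_{i\ne i'}|h_k(V_i)h_k(V_{i'})|.$$
By (5.10), the left side of (5.13) is at most $CnL$. This proves (5.13), as $L^a\le CN$.

Now let $Q_{b,k}=\sum_{b'\le b}\mathbb E_{b'}((U'_{b',k})^2)$, which is predictable, and let $Q_k$ be its final value. Set
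$$G_k=\sum_b(U'_{b,k}-\mathbb E_bU'_{b,k})\mathbf 1_{\{Q_{b,k}\le2C_0n\}},$$
and define $G'_k$ in the same way with the complementary indicator. Then
$$\sum_bU_{b,k}=G_k+G'_k+\sum_b(U''_{b,k}-\mathbb E_bU''_{b,k})+\sum_b\mathbb E_bU_{b,k}.$$

We claim that each of the last three terms has second moments summing over $k$ to at most $CnNL^{1-a}$. For the last one, this is (5.11). For the previous one, it follows from (5.13) and the orthogonality of martingale differences. For $G'_k$, we have $\mathbb E(Q_k)\le C_0n$ by (5.12), and so
$$\mathbb E\big((G'_k)^2\big)\le\mathbb E\big(Q_k\mathbf 1_{\{Q_k>2C_0n\}}\big)\le\frac{2\mathbb V(Q_k)}{C_0n}.$$
Applying (5.11) to $Y_b=((U'_{b,k})^2/B)_k$ gives $\sum_k\mathbb V(Q_k)\le CB^2nNL^{1-a}$. Since $B^2\le n$, the claim follows.

The martingale $G_k$ has increments bounded by $2B$, and predictable variation at most $2C_0n$. By Lemma 5.3, $\mathbb P(|G_k|\ge t_n\sqrt n/8)\le2n^{-5}$ for $\kappa$ large.

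Adding the two parities, we obtain $Z_k=Z'_k+Z''_k$ with
$$|Z'_k|\le Cn,\qquad\mathbb P(|Z'_k|\ge t_n/4)\le4n^{-5},\qquad\sum_k\mathbb E\big((Z''_k)^2\big)\le CN^{1-\chi(a-1)}.$$
Moreover,
$$Z_k^2\mathbf 1_{\{|Z_k|\ge t_n/2\}}\le4(Z''_k)^2+4(Z'_k)^2\mathbf 1_{\{|Z'_k|\ge t_n/4\}}.$$
Hence (5.3), with $\eta=1/2$, yields
$$\mathcal R_n(\mathcal P(a))\le C\Big(\frac{\ln n}n\Big)^\beta+\frac Cn\sum_{j=j_0}^{j_1}2^{j(2\rho+1)(1-\zeta)}.$$
The last term is at most $Cn^{-\zeta}$ if $\zeta<1$, and at most $C\ln n/n$ otherwise.

*Lower bound.* Take $j=j_1$ and $N=2^{j_1}$. By (A3), at least $cN$ indices satisfy $\mu(h_k^2)\ge\sigma^2/2$. By (5.1), for a small $c_1>0$, the set $\{|h_k|<c_1\sqrt N\}$ contributes at most $\sigma^2/4$ to $\mu(h_k^2)$.

Since $h_k^2\le CN$, each such index has a set $A_k$ with $\mu(A_k)\ge c/N$, on which $h_k$ has constant sign and modulus at least $c_1\sqrt N$. By (5.1) again, $\sum_k\mathbf 1_{A_k}\le C$.

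Let $L=\lceil N^\chi(\ln n)^3\rceil=o(n)$ and $\pi=\gamma L^{-a}$. Choose a set $S$ of $K$ such indices as follows.

- Case 1: $\chi\ge\rho$. Take $K\asymp N$.
- Case 2: $\chi<\rho$, so that $\chi=1$ and $a<2$. Take $K=\lceil\pi N^2\ln n\rceil$. Here $\pi N^2\ln n\to\infty$ and $K=o(N)$.

In both cases $\pi N^2/K\to0$. In Case 1, this follows from $\chi\ge1/a$.

With probability $1-\pi/L$, let $L_0=0$. Otherwise let $L_0=L$, draw a label $k$ uniformly in $S$, and let $\nu_0$ be $\mu(\cdot\mid A_k)$ or $\mu$ according to a fair coin. Then
$$\bar\nu\le\pi(1+CN/K)\mu,\qquad\mathbb E(L_0\,\nu_0\otimes\nu_0)\le\pi(1+CN^2/K)\,\mu\otimes\mu,$$
and both factors tend to zero. By Proposition 5.3, the joint densities are bounded by $D$, and $\alpha_m\le\pi\mathbf 1_{\{m<L\}}\le\gamma m^{-a}$. So the process belongs to $\mathcal P(a)$.

Condition on the lengths and the labels. Let $n_k$ be the number of intact bursts with label $k$. Observations with distinct owners, or without an owner, are conditionally independent. In each of these $n_k$ bursts, the coin changes the mean of the sum of the $h_k(V_i)$ by at least $c_1L\sqrt N$. The conditional variance of $Z_k$ is thus at least
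$$W_k=\frac{c_1^2n_kL^2N}{4n}.$$
Since $(|z|-t)_+^2\ge z^2/2-t^2$, we get
$$\mathbb E\big((|Z_k|-t_n)_+^2\big)\ge\mathbb E\big((W_k/2-t_n^2)_+\big).\tag{5.14}$$

By Proposition 5.3(d), $\mathbb E(n_k)\ge n\pi/(2LK)$, so $\mathbb E(W_k)\ge c\pi LN/K$. In Case 1, every nonzero value of $W_k$ is at least $c(\ln n)^3\ge4t_n^2$, by (5.9). In Case 2, $\mathbb E(W_k)\ge c(\ln n)^2\ge4t_n^2$. In both cases, the right side of (5.14) is at least $\mathbb E(W_k)/4$.

Summing over $S$ in (5.4), we obtain
$$\mathbb E\|\hat f-f\|_2^2\ge c\,\frac{N^{2\rho+1}}n\,\pi L\ge c(\ln n)^{-3}L^{1-a}\ge c\,n^{-\zeta}(\ln n)^{-3a}.\qquad\square$$

### 5.5. Proof of Theorem 4.1

We check (A1)-(A3), by a computation similar to that of Fan and Koo (2002). (A1) follows from $\mathbb E(e^{-\mathrm iyV_1})=\mathcal F(f)(y)\mathcal F(g)(y)$ and the Parseval identity. Since $\mathcal F(g)$ is integrable, $u$ is bounded and uniformly continuous.

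A change of variables gives $q(\omega_{j,k},x)=2^{\delta j}2^{j/2}K_j(2^jx-k)$, where
$$K_j(x)=\frac1{2\pi}\int\overline{\mathcal F(\omega)(y)}\,m_j(y)e^{-\mathrm iyx}dy,\qquad m_j(y)=\frac{2^{-\delta j}}{\mathcal F(g)(2^jy)}.$$
By (G1), $|m_j^{(l)}(y)|\le C(2^{-j}+|y|)^{\delta-l}$ for $l\le2$. The function $\mathcal F(\omega)$ and its first two derivatives are $O((1+|y|)^{-R})$. As $1<\delta<R-1$, the product $\overline{\mathcal F(\omega)}\,m_j$ and its first two derivatives are bounded in $\mathbb L^1$, uniformly in $j$. Thus $|K_j(x)|\le C(1+|x|)^{-2}$, which is (A2).

For $\omega=\psi$, uniformly in $k$,
$$2^{-2\delta j}\mathbb V(q(\psi_{j,k},V_1))=\int K_j(z)^2u\big((z+k)2^{-j}\big)dz+O(2^{-j})=\|K_j\|_2^2\,u(k2^{-j})+o(1).$$
By (G2) and dominated convergence, $\|K_j\|_2^2\to(2\pi c_g^2)^{-1}\int|y|^{2\delta}|\mathcal F(\psi)(y)|^2dy$. This gives (A3). □

### 5.6. Proof of Theorem 4.2

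For $x>0$, $\int_0^1(\mathcal T\omega)(xy)\,dy=\omega(x)$. Applying this identity $\delta$ times gives (A1). Next, $\mathcal T^\delta\omega(x)=\sum_{l=0}^\delta c_lx^l\omega^{(l)}(x)$ with $c_\delta=1$. Since $\phi$ and $\psi$ have compact support, this gives (A2). It also gives
$$2^{-2\delta j}\mathbb V(q(\psi_{j,k},V_1))=\int\psi^{(\delta)}(z)^2\,\tilde u\big((z+k)2^{-j}\big)dz+O(2^{-j}),\qquad\tilde u(x)=x^{2\delta}u(x).$$
On $(0,1]$ we have $u(x)=\int_x^1f(y)g(x/y)\,dy/y$. So $u$ is continuous on $(0,\infty)$ and vanishes outside $[0,1]$. As $u$ is bounded, $\tilde u$ is uniformly continuous on $\mathbb R$. Hence (A3) holds with $w=\|\psi^{(\delta)}\|_2^2\,\tilde u$. □

### Key lemmas

**Lemma 5.1** (Ibragimov (1962)). *Let $X$ and $Y$ be random vectors of the same dimension, measurable with respect to $\sigma(V_i,i\le0)$ and $\sigma(V_i,i\ge m)$ respectively. If $\|X\|_1\le H$ and $\|Y\|_1\le H'$ almost surely, then $|\sum_k\operatorname{Cov}(X_k,Y_k)|\le4HH'\alpha_m$.*

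Ibragimov's inequality is the one-dimensional case. The general case follows by applying it to $\sum_ke_kX_k$ and $\sum_ke_kY_k$, and averaging over all signs $e_k=\pm1$. This use of signs is taken from Rio (2017, Chapter 1).

**Lemma 5.2** (Rio (2017, Lemma 5.2), applied successively). *Let $U_1,\dots,U_l$ be real random variables bounded by $B$. Suppose that, for each $b$, the strong mixing coefficient between $\sigma(U_1,\dots,U_{b-1})$ and $\sigma(U_b)$ is at most $\alpha$. Then, on an enlarged space, there are independent variables $U_b^*$, with the same laws as the $U_b$, such that $\mathbb E|U_b-U_b^*|\le4B\alpha$.*

**Lemma 5.3** (Freedman (1975)). *Let $G$ be a finite sum of martingale differences bounded by $B$, whose conditional variances sum to at most $v$. Then, for $x>0$,*
$$\mathbb P(|G|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+Bx/3)}\Big).$$

**Lemma 5.4** (Kolmogorov; see Stout (1974, Theorem 5.2.2)). *For each $\eta>0$, there are $z_0,c>0$ with the following property. If $A$ is a finite sum of independent centered variables bounded by $B$, and $\Sigma^2=\mathbb V(A)$, then*
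$$\mathbb P(A\ge z\Sigma)\ge e^{-(1+\eta)z^2/2}\qquad\text{whenever }z\ge z_0\text{ and }zB/\Sigma\le c.$$

## References

- Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.
- Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *The Annals of Statistics*, 33, 2164-2193.
- Chesneau, C. (2013). A general result on the performance of the wavelet hard thresholding estimator under α-mixing dependence. Preprint hal-00809862v1.
- Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Mathematical Methods of Statistics*, 17, 87-112.
- Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM: Probability and Statistics*, 6, 211-238.
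- Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *The Annals of Statistics*, 24, 508-539.
- Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30, 63-82.
- Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Transactions on Information Theory*, 48, 734-747.
- Freedman, D.A. (1975). On tail probabilities for martingales. *The Annals of Probability*, 3, 100-118.
- Gannaz, I. and Wintenberger, O. (2010). Adaptive density estimation under weak dependence. *ESAIM: Probability and Statistics*, 14, 151-172.
- Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.*, 7, 349-382.
- Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9, 283-344.
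- Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *The Annals of Statistics*, 39, 1852-1877.
- Neumann, M.H. and Leucht, A. (2025). Trend estimation for time series with polynomial-tailed noise. arXiv:2502.08280.
- Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.
- Siegel, C.L. (1935). Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem. *Acta Mathematica*, 65, 307-323.
- Stout, W.F. (1974). *Almost Sure Convergence*. Academic Press.
- Tribouley, K. and Viennet, G. (1998). $L_p$ adaptive density estimation in a β-mixing framework. *Ann. Inst. H. Poincaré Probab. Statist.*, 34, 179-208.
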